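# On the Optimality of Misspecified Kernel Ridge Regression for Bounded Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression (KRR) attains the minimax rate $n^{-s\beta/(s\beta+1)}$ on a ball of the interpolation space $[\mathcal H]^s$ when $\alpha_0-1/\beta<s\le2$, where $\beta$ is the eigenvalue decay rate and $\alpha_0$ the embedding index. This was established by discarding the customary hypothesis that the target is bounded. We ask how much information that hypothesis carries. The answer involves a third index, which measures the logarithmic modulus of continuity of the kernel and determines an explicit critical smoothness $s_*$. For $s>s_*$, boundedness does not even change the leading constant of the minimax risk. In particular, KRR is optimal on bounded targets for every Hölder continuous kernel throughout the range above. For $s<s_*$, the fastest possible minimax exponent is exactly $s_*\beta/(s_*\beta+1)$, and all linear estimators, clipped or not, can be polynomially suboptimal. Such a failure can be produced by merely permuting the eigenvalues of a periodic Sobolev kernel.

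## 1. Introduction

We observe $n$ independent pairs $(x_j,y_j)$, where $x_j$ has distribution $\mu$ on $\mathcal X\subseteq\mathbb R^d$, and estimate $f(x)=\mathbb E[y\mid x]$ in $L^2(\mu)$. Given a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with kernel $k$, the KRR estimator is
$$
\hat f_\lambda=\arg\min_{g\in\mathcal H}\ \frac1n\sum_{j=1}^n(y_j-g(x_j))^2+\lambda\|g\|_{\mathcal H}^2 .
$$
In the misspecified case, $f$ is only assumed to lie in $[\mathcal H]^s$ for some $s<1$. The usual analysis involves the eigenvalue decay rate $\beta$ and the embedding index $\alpha_0$ (Section 2.2). We write
$$
r(s)=\frac{s\beta}{s\beta+1}.
$$

For targets with $\|f\|_{L^\infty}\le B$, Fischer and Steinwart (2020) proved the upper rate $n^{-r(s)}$ when $s>\alpha_0-1/\beta$. For $s<\alpha_0$, their lower bound only has the exponent $r(\alpha_0)$, and they left the optimal rate open. Zhang, Li, Lu and Lin (2023) obtained matching bounds by enlarging the class. They relaxed boundedness to $L^q$-integrability, which is automatic for Sobolev RKHSs.

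That approach treats boundedness as a technical condition. But it is also prior knowledge, available whenever the labels are bounded. This suggests a question:

> For a given kernel, can someone who knows that $\|f\|_{L^q}\le B$ learn faster than KRR?

In the regime $s>\alpha_0-1/\beta$, we show that the answer is no for every finite $q$. For $q=\infty$, it depends on the continuity of the kernel through a critical smoothness $s_*\in[\alpha_0-1/\beta,\alpha_0]$.

- For $s>s_*$, the minimax risks with and without boundedness are asymptotically equal. Thus $s_*$ can replace $\alpha_0$ in the lower bound of Fischer and Steinwart (Theorem 3.1).
- The new lower bound is attained for all values of the three indices (Theorem 3.4). Hence $s_*$ is the exact threshold above which KRR is guaranteed to be optimal on bounded targets.
- After a permutation of the eigenvalues of the periodic Sobolev kernel, the minimax rate on bounded targets is $\sqrt{(\log n)/n}$ for every $0<s<1/\beta$. KRR remains at $n^{-r(s)}$ (Theorem 3.7).

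### 1.1 Related work

Optimal rates for well-specified KRR go back to Caponnetto and De Vito (2007). Embedding properties were used in the misspecified case by Steinwart et al. (2009), who clip the estimator, by Pillaud-Vivien et al. (2018), and by Fischer and Steinwart (2020). Zhang, Li and Lin (2024) showed that the integrability condition of Zhang et al. (2023) always holds when $s>\alpha_0-1/\beta$. The matching lower bounds in these last two papers concern the whole ball of $[\mathcal H]^s$. For Sobolev spaces with a regular design, bump functions give a matching lower bound with bounded targets, as in Stone (1982). For a general kernel and bounded targets, we know of no improvement on the bound of Fischer and Steinwart.

Our tools have classical sources.

- Small sup-norms of random series go back to Salem and Zygmund (1954) and Dudley (1967).
- The exact constant is that of Pinsker (1980). See Efromovich (1996) and Lu et al. (2024) for random-design versions.
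- The advantage of thresholding over linear estimators on $\ell^1$ balls is due to Donoho et al. (1990) and Donoho and Johnstone (1994).
- Eskenazis and Ivanisvili (2022) used the fact that boundedness can force summable Fourier coefficients to learn low-degree functions on the Boolean cube. Our examples use the same mechanism.
- Our construction combines limited independence (Joffe, 1974) with the description of Rademacher sums by Montgomery-Smith (1990) and Hitczenko (1993).

The contribution here is the critical smoothness and the matching bounds on both sides of it.

## 2. Preliminaries

### 2.1 Basic concepts

Let $\mathcal X\subset\mathbb R^d$ be compact, let $\mu$ have support $\mathcal X$, and let $k$ be continuous. Mercer's theorem gives $k(x,x')=\sum_i\lambda_ie_i(x)e_i(x')$, where $\lambda_1\ge\lambda_2\ge\dots>0$ and the $e_i$ are continuous and orthonormal in $L^2=L^2(\mu)$. The space $[\mathcal H]^s$ consists of the functions $f=\sum_ic_ie_i$ with
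$$
\|f\|_{[\mathcal H]^s}^2=\sum_i\lambda_i^{-s}c_i^2<\infty .
$$
Fix $R,B,\sigma>0$. For $s>0$ and $2\le q\le\infty$, put
$$
\mathcal F^s=\{f:\|f\|_{[\mathcal H]^s}\le R\},\qquad
\mathcal F^s_q=\{f\in\mathcal F^s:\|f\|_{L^q}\le B\}.
$$
Except in Proposition 3.3, $y=f(x)+\epsilon$ with independent noise $\epsilon\sim N(0,\sigma^2)$. The minimax risk is
$$
\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_{L^2}^2,
$$
where estimators may depend on $k$, $\mu$ and all parameters.

A *clipped linear estimator* is obtained by truncating $\sum_jw_j(x)y_j$ to $[-B_1,B_1]$, for some $B_1\in[B,\infty]$. The weights may depend on $x_1,\dots,x_n$ but not on the labels. This includes KRR and all spectral algorithms, with any kernel and any regularization parameter. We write $\mathcal R_n^{\rm lin}$ for the minimax risk among these estimators.

The Euclidean norm is $|\cdot|$, and $u\vee v=\max\{u,v\}$. Constants $c,C>0$ may change from line to line. They never depend on $n$, on the dimension parameter $m$ used below, or on the target.

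### 2.2 Assumptions

**Assumption 2.1 (Eigenvalue decay rate).** We have $\lambda_i\asymp i^{-\beta}$ for some $\beta>1$.

**Assumption 2.2 (Embedding index).** Let $M_\alpha^2=\sup_x\sum_i\lambda_i^\alpha e_i(x)^2$. The index $\alpha_0=\inf\{\alpha:M_\alpha<\infty\}$ lies in $[1/\beta,1)$.

Since $\mu$ has full support, this agrees with the usual definition by an essential supremum. The two assumptions imply that, for every $\alpha>\alpha_0$,
$$
\sup_x\sum_{i\le m}e_i(x)^2\le Cm^{\alpha\beta}. \tag{1}
$$

**Definition 2.3 (Continuity index).** Let $d_k(x,x')^2=k(x,x)+k(x',x')-2k(x,x')$. The continuity index $\gamma_0\in[0,\infty]$ is the supremum of those $\gamma\ge0$ for which
$$
d_k(x,x')^2\le C_\gamma\log^{-\gamma}\big(e+1/|x-x'|\big)\qquad\text{for all }x\ne x'. \tag{2}
$$

Every continuous kernel has a continuity index. Hölder continuous kernels have $\gamma_0=\infty$.

### 2.3 Review of state-of-the-art results

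Both statements below hold under Assumptions 2.1 and 2.2.

**Proposition 2.4 (Upper bound).** If $\alpha_0-1/\beta<s\le2$ and $\lambda\asymp n^{-\beta/(s\beta+1)}$, then
$$
\sup_{f\in\mathcal F^s_\infty}\mathbb E\|\hat f_\lambda-f\|_{L^2}^2\le Cn^{-r(s)}.
$$

**Proposition 2.5 (Lower bound).** For $0<s\le2$ and every $\alpha\in(\alpha_0,1]$, we have $\mathcal R_n(\mathcal F^s_\infty)\ge cn^{-r(s\vee\alpha)}$.

Fischer and Steinwart (2020) prove both in probability. Appendix D.2 derives the first in expectation, and our proofs do not use the second. The two bounds differ by a power of $n$ whenever $s<\alpha_0$.

## 3. Main Results

Put $b=\beta(1-\alpha_0)>0$ and define the *critical smoothness*
$$
s_*=\begin{cases}
\alpha_0,&\gamma_0\le b,\\[2pt]
1-\gamma_0/\beta,&b<\gamma_0\le1,\\[2pt]
\alpha_0-1/\beta+(1-\alpha_0)/\gamma_0,&\gamma_0>b\vee1.
\end{cases} \tag{3}
$$
This is a continuous, nonincreasing function of $\gamma_0$. It runs from $\alpha_0$ at $\gamma_0=0$ to $\alpha_0-1/\beta$ at $\gamma_0=\infty$.

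**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold. Suppose that either $q=\infty$ and $s>s_*$, or $q<\infty$ and $s>\alpha_0-1/\beta$. Then
$$
\mathcal R_n(\mathcal F^s_q)=(1+o(1))\,\mathcal R_n(\mathcal F^s)\asymp n^{-r(s)}. \tag{4}
$$
Consequently, for every $s>0$,
$$
\mathcal R_n(\mathcal F^s_\infty)\ge n^{-r(s\vee s_*)-o(1)}. \tag{5}
$$

**Remark 3.2 (Hölder kernels).** For a Hölder continuous kernel, $s_*=\alpha_0-1/\beta$. KRR is then minimax optimal on bounded targets in the entire range of Proposition 2.4. This requires neither a density for $\mu$ nor the existence of localized functions in $\mathcal H$.

The lower rate persists when the labels themselves are bounded.

**Proposition 3.3 (Binary labels).** Let Assumptions 2.1 and 2.2 hold, let $B\le1$, and let $y\in\{-1,1\}$ have conditional mean $f(x)$. If $s>s_*$, then $\mathcal R_n(\mathcal F^s_\infty)\ge cn^{-r(s)}$ for large $n$.

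Next we show that (5) cannot be improved.

**Theorem 3.4.** Let $\beta>1$, $\alpha_0\in[1/\beta,1)$ and $\gamma_0\in[0,\infty]$, and define $s_*$ by (3). Let $\mu$ be uniform on $[0,1]$. There is a continuous kernel with eigenvalue decay rate $\beta$, embedding index $\alpha_0$ and continuity index at least $\gamma_0$, whose RKHS is dense in $L^2$, such that for every $s>0$ and large $n$:

1. $\mathcal R_n(\mathcal F^s_\infty)\le C(\log n)^2\,n^{-r(s\vee s_*)}$;
2. $\mathcal R_n^{\rm lin}(\mathcal F^s_\infty)\ge cn^{-r(u)}$ for each fixed $u\ge s$ with $u>\alpha_0-1/\beta$.

**Corollary 3.5 (Exact threshold).** Let $\alpha_0-1/\beta<s\le2$. Consider all pairs $(k,\mu)$ with indices $\beta$, $\alpha_0$ and continuity index at least $\gamma_0$.

1. KRR attains $\mathcal R_n(\mathcal F^s_\infty)$ up to a factor $n^{o(1)}$ for all such pairs if and only if $s\ge s_*$.
2. Some such pair has $\mathcal R_n(\mathcal F^s_\infty)=n^{-\varrho+o(1)}$ if and only if $r(s)\le\varrho\le r(s\vee s_*)$.

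*Proof.* Proposition 2.4, (5) and the monotonicity of (3) give sufficiency in part 1 and necessity in part 2. Theorem 3.4 with $u=s$ gives necessity in part 1. Finally, apply Theorem 3.4 and (5) with $\gamma_0$ replaced by $\gamma\in[\gamma_0,\infty]$. By the continuity of (3), the resulting exponents fill the stated interval. ∎

**Remark 3.6.** When $\gamma_0\le b$, the kernel of Theorem 3.4 has minimax exponent $r(\alpha_0)$ for every $s\le\alpha_0$. Proposition 2.5 therefore has the best exponent that can be stated in terms of $s$, $\beta$ and $\alpha_0$ alone.

### 3.1 Sobolev RKHS and its rearrangements

Let $\mu$ be uniform on $[0,1]$. For a permutation $\omega$ of the positive integers, define
$$
k_\omega(x,x')=1+2\sum_{j\ge1}j^{-\beta}\cos\big(2\pi\omega(j)(x-x')\big).
$$
These translation-invariant kernels share the same eigenvalues, the same trigonometric eigenbasis and the same constants $M_\alpha$. In particular, all have $\alpha_0=1/\beta$.

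The identity permutation gives the periodic Sobolev space of order $\beta/2$. Its kernel is Hölder continuous, so (4) holds for every $s>0$.

**Theorem 3.7.** Put $\omega(j)=3^j$ for $j\notin\{1,2,4,8,\dots\}$, and let $\omega(1),\omega(2),\omega(4),\dots$ enumerate the remaining positive integers. For $k_\omega$ and every $0<s<1/\beta$,
$$
\mathcal R_n(\mathcal F^s_\infty)\asymp\sqrt{\frac{\log n}{n}},\qquad
\mathcal R_n^{\rm lin}(\mathcal F^s_\infty)\asymp n^{-r(s)},\qquad
\mathcal R_n(\mathcal F^s_q)\asymp n^{-r(s)}\quad(q<\infty).
$$

For example, with $\beta=2$ and $s=1/20$, boundedness improves the minimax exponent from $1/11$ to $1/2$.

**Remark 3.8.** The same conclusions hold for the linear kernel $\sum_ii^{-\beta}x_ix_i'$ with independent uniform signs $x_i$. There $\|f\|_{L^\infty}=\sum_i|c_i|$, which replaces Sidon's theorem in the proof. So the phenomenon also occurs in a basic power-law linear model.

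### 3.2 Sketch of proof

**Above the threshold.** The hardest targets in $\mathcal F^s$ have $m\asymp n^{1/(s\beta+1)}$ coefficients of size $n^{-1/2}$. Bounding all of them by (1) and Cauchy–Schwarz requires $s>\alpha_0$. A lower bound, however, only needs most of them to be bounded. With random coefficients, the variance at each point is $O(m^{\alpha\beta}/n)$, which can be made to vanish once $s>\alpha_0-1/\beta$. The supremum over $x$ costs an entropy integral, and its three regimes give (3).

**Below the threshold.** We place $m$ eigenfunctions on a short interval and let their joint values run through as many patterns as (2) allows. Each pattern imposes a linear constraint on the coefficients of a bounded target. Together, the constraints split the coefficient vector into a part with small $\ell^1$ norm and a part with small $\ell^2$ norm. Thresholding exploits this structure. Linear estimators cannot, because small multiples of all the individual eigenfunctions remain admissible.

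## 4. Conclusion and Discussion

For $s>\alpha_0-1/\beta$, the relaxation from $L^\infty$ to $L^q$ in Zhang et al. (2023) loses nothing for Hölder kernels. For rougher kernels it can change the minimax rate by a power of $n$, however large $q$ is. Formula (3) says exactly when this can happen and how large the change can be.

Some limits remain. Below $s_*$, we determine the range of possible exponents, and Corollary 3.5 shows that the rate of an individual kernel requires finer information. The logarithmic factor in Theorem 3.4 is not optimized. Our thresholding estimator uses the eigenfunctions, and hence $\mu$. The lower bound for linear estimators does not cover kernels or parameters selected from the labels.

## Appendix A. Proof of Theorem 3.1 and Proposition 3.3

### A.1 Random eigenfunction series

**Lemma A.1.** Suppose that $q=\infty$ and $u>s_*$, or $q<\infty$ and $u>\alpha_0-1/\beta$. For independent standard Gaussians $g_i$ and any $w\in[0,1]^m$,
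$$
\mathbb E\Big\|\sum_{i\le m}w_ig_ie_i\Big\|_{L^q}\le Cm^{(1+u\beta)/2}.
$$

*Proof.* Take $\alpha\in(\alpha_0,1)$ and put $\varphi(x)=(w_ie_i(x))_{i\le m}$. By (1), $|\varphi(x)|\le\Delta:=C_0m^{\alpha\beta/2}$, where we take $C_0\ge1$. For $q<\infty$, Jensen's inequality and Gaussian moments bound the expectation by $C_q\Delta$. Taking $\alpha$ close to $\alpha_0$ finishes this case.

Now let $q=\infty$, and denote the expectation by $E$. Let $N(\varepsilon)$ be the covering number of $\varphi(\mathcal X)$. Volume comparison gives
$$
\log N(\varepsilon)\le m\log(3\Delta/\varepsilon),\qquad \varepsilon\le\Delta. \tag{6}
$$
We also have $|\varphi(x)-\varphi(x')|^2\le\lambda_m^{-1}d_k(x,x')^2$. For $0<\gamma<\gamma_0$, it follows from (2) that an $h$-net of $\mathcal X$ with $h=\exp\{-(Cm^\beta/\varepsilon^2)^{1/\gamma}\}$ is mapped to an $\varepsilon$-net. There is such a net with at most $Ch^{-d}$ points. Since $\Delta^2\le Cm^\beta$, we obtain
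$$
\log N(\varepsilon)\le C(m^\beta/\varepsilon^2)^{1/\gamma},\qquad\varepsilon\le\Delta. \tag{7}
$$
We apply Dudley's bound (Lemma E.1) in the three cases of (3).

- If $\gamma_0\le b$, then (6) gives $E^2\le Cm^{1+\alpha\beta}$.
- If $b<\gamma_0\le1$, take $\gamma\in(b,\gamma_0)$ and $\varepsilon_0=m^{(\beta-\gamma)/2}\le\Delta$. By (6), the integral below $\varepsilon_0$ is at most $C\varepsilon_0\sqrt{m\log(2m)}$. By (7) and $\gamma<1$, the integral above $\varepsilon_0$ is at most $C\varepsilon_0\sqrt m$. Also $\Delta\le C\varepsilon_0\sqrt m$. Hence $E^2\le Cm^{1+\beta-\gamma}\log(2m)$.
- If $\gamma_0>b\vee1$, take $\gamma\in(1,\gamma_0)$. Then (7) gives $E\le Cm^{\beta/(2\gamma)}\Delta^{1-1/\gamma}$, so $E^2\le Cm^{\alpha\beta+\beta(1-\alpha)/\gamma}$.

In each case the exponent of $m$ tends to $1+s_*\beta$ as $\alpha\downarrow\alpha_0$ and $\gamma\uparrow\gamma_0$. ∎

### A.2 Pinsker's quantities

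Put $\kappa_i=\lambda_i^{-s/2}$ and $\sigma_n^2=\sigma^2/n$. Let $\tau$ solve $\sigma_n^2\sum_i\kappa_i(\tau-\kappa_i)_+=R^2$, and set
$$
m=\#\{i:\kappa_i<\tau\},\quad
\ell_i=(1-\kappa_i/\tau)_+,\quad
v_i=\sigma_n^2(\tau/\kappa_i-1)_+,\quad
P_n=\sigma_n^2\sum_i\ell_i .
$$
Substitution gives
$$
\sum_i\kappa_i^2v_i=R^2,\qquad
\frac{v_i\sigma_n^2}{v_i+\sigma_n^2}=\sigma_n^2\ell_i,\qquad
\frac{R^2}{\tau^2}+\sigma_n^2\sum_i\ell_i^2=P_n. \tag{8}
$$
Since $\kappa_i^2\asymp i^{s\beta}$, we have $\tau^2\asymp m^{s\beta}$ and $\sum_i\kappa_i(\tau-\kappa_i)_+\asymp m\tau^2$. Thus $m\asymp n^{1/(s\beta+1)}$ and $P_n\asymp m/n\asymp n^{-r(s)}$. We show that both risks in (4) equal $(1+o(1))P_n$.

### A.3 The lower bound

Fix $\eta\in(0,1)$. Draw $f=\sum_{\eta m<i\le m}c_ie_i$ with independent $c_i\sim N(0,(1-\eta)v_i)$. For these indices, $v_i\le C_\eta/n$.

By (8), $\|f\|_{[\mathcal H]^s}^2$ has mean at most $(1-\eta)R^2$. Its variance is at most $2\sum_i\kappa_i^4v_i^2\le2R^2\sigma_n^2\tau^2=O(1/m)$. Lemma A.1, applied with some admissible $u<s$, gives
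$$
\mathbb E\|f\|_{L^q}\le C_\eta n^{-1/2}m^{(1+u\beta)/2}\longrightarrow0 .
$$
Therefore the event $G=\{f\in\mathcal F^s_q\}$ has probability tending to one.

Let $V$ be the prior covariance, and let $\Phi=(e_i(x_j))_{j,i}$ be the design matrix on the chosen indices. The posterior covariance is $(V^{-1}+\sigma^{-2}\Phi^\top\Phi)^{-1}$, and $\mathbb E\Phi^\top\Phi=nI$. The map $A\mapsto\operatorname{tr}A^{-1}$ is convex on positive definite matrices. Hence every estimator has Bayes risk at least
$$
\operatorname{tr}(V^{-1}+\sigma_n^{-2}I)^{-1}\ge(1-\eta)\sigma_n^2\sum_{i>\eta m}\ell_i\ge(1-C\eta)P_n, \tag{9}
$$
with $C$ independent of $\eta$.

On $G$, we have $\|f\|_{L^2}^2\le\rho^2:=R^2\lambda^s_{\lfloor\eta m\rfloor+1}\le C_\eta P_n$. Given any estimator, let $\tilde f$ be its projection onto the $L^2$ ball of radius $\rho$. The projection does not increase the loss on $G$. Since $\mathbb E\|f\|_{L^2}^4\le3(\operatorname{tr}V)^2\le C_\eta P_n^2$, Cauchy–Schwarz gives
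$$
\mathbb E\big[\|\tilde f-f\|_{L^2}^2\mathbf 1_{G^c}\big]\le C_\eta P_n\,\mathbb P(G^c)^{1/2}=o(P_n).
$$
Applying (9) to $\tilde f$ yields $\mathcal R_n(\mathcal F^s_q)\ge(1-C\eta-o(1))P_n$. Now let $\eta\downarrow0$.

### A.4 The upper bound

Let $f=\sum_ic_ie_i\in\mathcal F^s$. As $s>\alpha_0-1/\beta$, the bound (1) gives $\sup_x\sum_{i\le m}e_i(x)^2\le Cn^{1-\zeta}$ for some $\zeta>0$.

Given a pilot function $g$ and $N$ fresh observations, define
$$
z_i=\langle g,e_i\rangle_{L^2}+\frac1N\sum_j(y_j-g(x_j))e_i(x_j).
$$
Then $\mathbb Ez_i=c_i$ and $\operatorname{Var}z_i\le N^{-1}\big(\sigma^2+\int(f-g)^2e_i^2\,d\mu\big)$. Let $w_i$ be either $\ell_i$ or $\mathbf 1\{i\le m\}$. In both cases $0\le1-w_i\le\kappa_i/\tau$, so
$$
\mathbb E\Big\|\sum_iw_iz_ie_i-f\Big\|_{L^2}^2\le\frac{R^2}{\tau^2}+\frac{\sigma^2}N\sum_iw_i^2+\frac{Cn^{1-\zeta}}N\|f-g\|_{L^2}^2. \tag{10}
$$

Start from $g=0$ and apply this update $J=\lceil1/\zeta\rceil$ times, with $w_i=\mathbf 1\{i\le m\}$ and disjoint batches of size $\lfloor n/\log n\rfloor$. The successive risks satisfy
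$$
E_{l+1}\le CP_n\log n+Cn^{-\zeta}(\log n)E_l,\qquad E_0\le C.
$$
Hence $E_J\le CP_n\log n+Cn^{-1}\log^Jn\le CP_n\log n$.

Apply (10) once more, with $w_i=\ell_i$ and the remaining $(1-o(1))n$ observations. By (8), the risk is at most $(1+o(1))P_n$, uniformly on $\mathcal F^s$. Since $\mathcal F^s_q\subseteq\mathcal F^s$, this proves (4).

For (5), take any $u>s\vee s_*$. The class $\mathcal F^s_\infty$ contains the class $\mathcal F^u_\infty$ with radius $R\lambda_1^{-(u-s)/2}$. Apply (4) to that class and let $u\downarrow s\vee s_*$. ∎

### A.5 Proof of Proposition 3.3

Let $m=\lceil n^{1/(s\beta+1)}\rceil$ and $f_z=c_1n^{-1/2}\sum_{i\le m}z_ie_i$ for $z\in\{-1,1\}^m$. For small $c_1$, all $f_z$ lie in $\mathcal F^s$.

By Jensen's inequality, the expected norm of a Rademacher sum is at most $\sqrt{\pi/2}$ times that of the corresponding Gaussian sum. Lemma A.1 therefore shows that, for large $n$, at least half of the $f_z$ lie in $\mathcal F^s_\infty$.

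A Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ points, by Hoeffding's inequality. Greedy selection thus gives at least $e^{m/8}/2$ admissible functions with pairwise squared distances at least $c_1^2m/n$.

For one observation, the Kullback–Leibler divergence from the model $f=0$ is at most the $\chi^2$ divergence, which equals $\|f_z\|_{L^2}^2$. For the whole sample it is at most $c_1^2m$. With $c_1$ small, Lemma E.5 gives the lower bound $cm/n$. ∎

## Appendix B. Proof of Theorem 3.4

Put $a=\alpha_0\beta-1\ge0$, so that $\beta=1+a+b$. Let $\delta=s_*\beta-a\in[0,1]$. In the three cases of (3), $\delta$ equals $1$, $1+b-\gamma_0$ and $b/\gamma_0$, respectively.

Throughout this appendix, $m=2^j$ with $j\ge1$, and $D=\lceil m^\delta\rceil\le m$. For $z\in\mathbb R^m$, let $z_1^*\ge z_2^*\ge\cdots$ be its absolute coordinates in decreasing order.

### B.1 Finite sets of feature values

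**Lemma B.1.** There are finitely many vectors $v_p\in[-1,1]^m$, with positive weights $w_p$ summing to one, such that the following hold.

1. We have $\sum_pw_pv_pv_p^\top=\rho_jI$ with $\rho_j\in[1/2,1]$, and some $v_p$ lies in $\{-1,1\}^m$.
2. If $\max_p|\langle z,v_p\rangle|\le1$, then $\sum_{i\le D}z_i^*\le1$ and $\sum_{i>D}(z_i^*)^2\le16/D$.
3. For every $0\le\gamma<\gamma_0$, there are $C,\eta>0$ independent of $m$ and $p$ with $|v_p|^2\log^\gamma(m/w_p)\le Cm^{1+b-\eta}$.

*Proof.* In proving part 2, write $U^2=\sum_{i>D}(z_i^*)^2$.

**First and third cases of (3).** Fix a map $\chi:\mathbb F_m\to\{-1,1\}$ that takes each value equally often. Let $p$ range over the polynomials of degree at most $2D$ over the field $\mathbb F_m$, and set
$$
v_p=(\chi(p(t)))_{t\in\mathbb F_m},\qquad w_p=m^{-(2D+1)}.
$$
Let $v$ equal $v_p$ with probability $w_p$. By Lagrange interpolation, any set of at most $2D+1$ coordinates of $v$ consists of independent uniform signs. This gives part 1. Part 3 follows from $|v_p|^2\log^\gamma(m/w_p)\le Cm^{1+\delta\gamma}\log^\gamma m$ and $\delta\gamma<b$.

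For part 2, sort the coordinates of $z$ by decreasing magnitude and distribute them cyclically into groups $G_1,\dots,G_D$. Let $\tau_l$ be the Euclidean norm of $z$ on $G_l$. Each entry of a group dominates all entries of the next cycle, so
$$
\tau_l\ge z_l^*,\qquad \tau_l^2\ge U^2/D. \tag{11}
$$
For groups with $\tau_l>0$, put $Z_l=\tau_l^{-1}\sum_{i\in G_l}z_iv(i)$, where $v(i)$ is the $i$th coordinate of $v$. Define
$$
Q=\prod_l\frac{(1+Z_l)^2}{2}\ge0 .
$$
Both $Q$ and $QZ_l$ have degree at most $2D+1$ in $v$. Their expectations are therefore the same as for fully independent signs. In that case the $Z_l$ are independent and symmetric with variance one, so $\mathbb EQ=\mathbb E[QZ_l]=1$. Hence
$$
\sum_l\tau_l=\mathbb E[Q\langle z,v\rangle]\le1 .
$$
Together with (11), this gives $\sum_{i\le D}z_i^*\le1$ and $U^2\le1/D$.

**Second case of (3).** Give weight $1/(2m)$ to each row of an $m\times m$ Hadamard matrix. Spread the remaining weight uniformly over
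$$
S=\{v\in(m^{-1}\mathbb Z)^m:\ \|v\|_\infty\le1,\ |v|^2\le D\}.
$$
The set $S$ is invariant under permutations and sign changes, which gives part 1.

The expression in part 3 is at most $Cm\log^\gamma m$ for a Hadamard row. For a point of $S$ it is at most $Cm^{\delta+\gamma}\log^\gamma m$, since $\#S\le(2m+1)^m$. As $\delta+\gamma<1+b$, part 3 follows.

For part 2, the vector of signs of the $D$ largest coordinates of $z$ belongs to $S$. Thus $\sum_{i\le D}z_i^*\le1$, and $z_i^*\le1/D$ for $i>D$.

Suppose that $U^2>1/D$, and let $z'$ be $z$ with those $D$ coordinates set to zero. The vector $\sqrt D\,z'/U$ has entries in $[-1,1]$ and norm $\sqrt D$. Rounding it toward zero gives a point $v\in S$ at distance at most $m^{-1/2}$, and
$$
1\ge\langle z,v\rangle=\langle z',v\rangle\ge U(\sqrt D-m^{-1/2})\ge U\sqrt D/4 .
$$
This proves part 2. ∎

### B.2 Construction of the kernel

Partition $[0,1)$ into consecutive intervals $I_j$ with lengths proportional to $j^{-2}2^{-ja}$. Partition $I_j$ into cells $J_p$ of length $w_p|I_j|$. Let $\psi_p$ be the symmetric tent function of height one on $J_p$, so that $\int\psi_p^2=|J_p|/3$. Define
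$$
\phi_{j,i}=H_j\sum_pv_p(i)\psi_p\quad(1\le i\le m),\qquad
H_j^2=\frac3{\rho_j|I_j|}\asymp j^2m^a .
$$
By Lemma B.1(1), these Lipschitz functions are orthonormal and $\|\phi_{j,i}\|_{L^\infty}=H_j$.

We complete them to a basis. Lipschitz functions supported in a single $\overline{I_j}$ span a dense subspace of $L^2$. They remain Lipschitz after subtracting their projections onto the $\phi_{j,i}$. Gram–Schmidt therefore gives a Lipschitz orthonormal basis $(h_l)_{l\ge1}$ of the orthogonal complement.

Put $L_l=\|h_l\|_{L^\infty}+\operatorname{Lip}(h_l)$ and $\nu_l=e^{-l-L_l}$. Then
$$
\sum_l\nu_l^\alpha L_l^2<\infty\qquad\text{for every }\alpha>0. \tag{12}
$$
Set
$$
k(x,x')=\sum_{j\ge1}2^{-j\beta}\sum_{i\le2^j}\phi_{j,i}(x)\phi_{j,i}(x')+\sum_l\nu_lh_l(x)h_l(x').
$$
The $j$th block is bounded by $Cj^22^{-jb}$, so the series converges uniformly. The kernel is continuous, and its eigenfunctions form a basis of $L^2$.

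**Eigenvalue decay.** At most $\log(1/\varepsilon)$ of the $\nu_l$ exceed $\varepsilon$. The number of all eigenvalues exceeding a small $\varepsilon$ is thus of order $\varepsilon^{-1/\beta}$, and Assumption 2.1 holds.

**Embedding index.** By Lemma B.1(1),
$$
\sup_x\,m^{-\alpha\beta}\sum_i\phi_{j,i}(x)^2=m^{1-\alpha\beta}H_j^2\asymp j^2m^{(\alpha_0-\alpha)\beta}.
$$
The blocks have disjoint supports. With (12), this shows that $M_\alpha<\infty$ exactly when $\alpha>\alpha_0$.

**Continuity index.** Fix $0\le\gamma<\gamma_0$ and put $h=|x-x'|$. By (12), the functions $h_l$ contribute at most $Ch^2$ to $d_k(x,x')^2$.

The remaining contribution is $|\Psi(x)-\Psi(x')|^2$, where $\Psi=(2^{-j\beta/2}\phi_{j,i})_{j,i}$. On $J_p$, the map $\Psi$ is $\psi_p$ times a vector of squared norm $A_p^2=m^{-\beta}H_j^2|v_p|^2$. Since $\log(e+1/|J_p|)\le C\log(m/w_p)$, Lemma B.1(3) gives
$$
A_p^2\log^\gamma(e+1/|J_p|)\le Cj^2m^{-\eta}\le C.
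$$
For $x,x'$ in the same closed cell, it follows that
$$
|\Psi(x)-\Psi(x')|^2\le4A_p^2(h/|J_p|)^2\le C\log^{-\gamma}(e+1/h).
$$
The last step uses $\log(e+1/h)\le\log(e+1/|J_p|)\,\big(1+\log(|J_p|/h)\big)$.

If the points are in different cells, each is within distance $h$ of an endpoint of its own cell. Since $\Psi$ vanishes at all endpoints and at $1$, the same bound holds. This proves (2).

### B.3 Proof of part 1

Let $f\in\mathcal F^s_\infty$. Write $f=f_1+f_2$, where $f_1=\sum_{j,i}c_{j,i}\phi_{j,i}$ and $f_2$ lies in the closed span of the $h_l$. By (12) and Cauchy–Schwarz, $\|f_2\|_{L^\infty}\le C$. Hence $\|f_1\|_{L^\infty}\le C$.

The function $f_1$ is continuous on $I_j$ and equals $H_j\langle c_j,v_p\rangle$ at the midpoint of $J_p$, where $c_j=(c_{j,i})_i$. Lemma B.1(2) gives
$$
\sum_{i\le D}c_{j,i}^*\le Cm^{-a/2},\qquad
\sum_{i>D}(c_{j,i}^*)^2\le Cm^{-a-\delta}=Cm^{-s_*\beta}. \tag{13}
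$$

Apply Lemma D.1 to the eigenfunctions with eigenvalue at least $n^{-1/s}$ and squared sup-norm at most $n/\log n$. There are polynomially many of them, and $t^2\asymp(\log n)/n$. We first bound the minor contributions.

- Eigenvalues below $n^{-1/s}$ contribute at most $R^2/n$. Only $O(\log n)$ blocks remain.
- A block omitted because $H_j^2>n/\log n$ contributes $\int_{I_j}f_1^2\le C|I_j|\le Ct^2$.
- The $h_l$ omitted because of their sup-norm contribute at most $R^2\exp(-s\sqrt{n/\log n})$ in total.
- The retained $h_l$ contribute at most $9\sum_l\min\{R^2e^{-sl},t^2\}\le Ct^2\log n$.

For a retained block, the source condition and (13) give
$$
\sum_i\min\{c_{j,i}^2,t^2\}\le C\min\big\{mt^2,\ m^{-s\beta},\ tm^{-a/2}+m^{-s_*\beta}\big\}.
$$
Bounding a minimum by a weighted geometric mean, we have
$$
\min\{mt^2,m^{-u\beta}\}\le t^{2r(u)}\quad(u\ge0),\qquad
\min\{mt^2,tm^{-a/2}\}\le t^{\frac{2(1+a)}{2+a}}=t^{2r(\alpha_0)}.
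$$
Since $s_*\le\alpha_0$ and $t\le1$ for large $n$, each block contributes at most $Ct^{2r(s\vee s_*)}$. Summing over $O(\log n)$ blocks proves part 1.

### B.4 Proof of part 2

Choose a block with $m\asymp n^{1/(u\beta+1)}$, and put $\varepsilon^2=c_1m^{-u\beta}$. For small $c_1$, we have $\varepsilon^2\le\sigma^2m/n$. Since $u\ge s$, we also have $\varepsilon\phi_{j,i}\in\mathcal F^s$.

As $u\beta>a$, we have $\varepsilon H_j\to0$ and $mH_j^2\log m=o(n)$. Thus the functions $\varepsilon\phi_{j,i}$ lie in $\mathcal F^s_\infty$ for large $n$. Lemma D.2 gives $\mathcal R_n^{\rm lin}(\mathcal F^s_\infty)\ge\varepsilon^2/576\asymp n^{-r(u)}$. ∎

## Appendix C. Proof of Theorem 3.7

The assertion for finite $q$ follows from Theorem 3.1. The upper bound on $\mathcal R_n^{\rm lin}$ is Proposition 2.4. Its lower bound follows from Lemma D.2, applied to the first $m\asymp n^{1/(s\beta+1)}$ eigenfunctions with $H=\sqrt2$ and $\varepsilon^2=c_1m^{-s\beta}$. It remains to determine $\mathcal R_n(\mathcal F^s_\infty)$.

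**Upper bound.** Let $f=\sum_ic_ie_i\in\mathcal F^s_\infty$. Let $f_2$ collect the constant term and the frequencies $\omega(2^l)$, $l\ge0$. By Cauchy–Schwarz, its coefficients have $\ell^1$ norm at most
$$
R\Big(1+2\sum_{l\ge0}2^{-ls\beta}\Big)^{1/2}.
$$
Hence $\|f-f_2\|_{L^\infty}\le C$. The frequencies of $f-f_2$ are powers of three, so Lemma E.4 gives $\sum_i|c_i|\le C$.

Apply Lemma D.1 to the eigenfunctions with $\lambda_i\ge n^{-1/s}$. The risk is at most $9t\sum_i|c_i|+C/n\le C\sqrt{(\log n)/n}$.

**Lower bound.** Choose $\zeta>0$ with $(1/2+\zeta)s\beta<1/2$. Put
$$
K=\lfloor\sqrt{n/\log n}\rfloor,\qquad Q=\lfloor n^\zeta\rfloor,\qquad\varepsilon=c_1\sqrt{(\log n)/n}.
$$
Divide the first $KQ$ eigenfunctions into $K$ groups of size $Q$. Select one eigenfunction from each group, and let $f$ be $\varepsilon$ times their sum. Then
$$
\|f\|_{L^\infty}\le\sqrt2\,c_1,\qquad
\|f\|_{[\mathcal H]^s}^2\le C(KQ)^{s\beta}K\varepsilon^2\to0 .
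$$
All these functions lie in $\mathcal F^s_\infty$ for small $c_1$ and large $n$.

At most $2^KQ^{K/2}$ selections differ from a given one in fewer than $K/2$ groups. Greedy selection gives $M\ge(\sqrt Q/2)^K$ functions with pairwise squared distances at least $K\varepsilon^2$. For large $n$, $\log M\ge(\zeta/4)K\log n$.

The divergence of each sample law from that of $f=0$ is $c_1^2K\log n/(2\sigma^2)$. For small $c_1$, Lemma E.5 gives the lower bound $K\varepsilon^2/8\asymp\sqrt{(\log n)/n}$. ∎

## Appendix D. Useful risk bounds

### D.1 Thresholding and linear estimators

**Lemma D.1.** Fix $p>0$. Let $f=\sum_ic_ie_i$ satisfy $\|f\|_{L^\infty}\le B$. Let $\mathcal I$ be a set of at most $n^p$ indices, each with $\|e_i\|_{L^\infty}^2\le n/\log n$. Define
$$
z_i=\frac1n\sum_jy_je_i(x_j),\qquad t=C_1\sqrt{\frac{\log n}n},\qquad
\hat f=\sum_{i\in\mathcal I}z_i\mathbf 1\{|z_i|>2t\}e_i .
$$
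If $C_1=C_1(p,B,\sigma)$ is large enough, then
$$
\mathbb E\|\hat f-f\|_{L^2}^2\le9\sum_{i\in\mathcal I}\min\{c_i^2,t^2\}+\sum_{i\notin\mathcal I}c_i^2+\frac Cn .
$$

*Proof.* For some $K=K(B,\sigma)$ and all integers $l\ge2$,
$$
\mathbb E|ye_i(x)|^l\le\tfrac12\,l!\,K^2\big(K\|e_i\|_{L^\infty}\big)^{l-2}.
$$
For $i\in\mathcal I$, we have $t\|e_i\|_{L^\infty}\le C_1$. Lemma E.2 therefore gives $\mathbb P(|z_i-c_i|>t)\le2n^{-2p-2}$ when $C_1$ is large.

If $|z_i-c_i|\le t$, the error in coordinate $i$ is at most $3\min\{|c_i|,t\}$. Otherwise it is at most $2t+|z_i-c_i|\le3|z_i-c_i|$. The moment bound gives $\mathbb E|z_i-c_i|^4\le C$. By Cauchy–Schwarz, the second event contributes at most $Cn^{-p-1}$ per coordinate. ∎

**Lemma D.2.** Let $e_1,\dots,e_m$ be any orthonormal functions bounded by $H$. Suppose that
$$
mH^2\log m\le n,\qquad\varepsilon^2\le\sigma^2m/n,\qquad\varepsilon H\le B/2 .
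$$
Then $\mathcal R_n^{\rm lin}(\{\varepsilon e_1,\dots,\varepsilon e_m\})\ge\varepsilon^2/576$.

*Proof.* Let $\Phi=(e_i(x_j))_{j,i}$. Lemma E.3 gives $\mathbb E\|\Phi\|^2\le3n$, so $\|\Phi\|^2\le6n$ with probability at least $1/2$. Fix such a design and a point $x$.

Draw $f$ uniformly from the $m$ targets. Put $W=\sum_jw_j(x)y_j$ and $w=(w_j(x))_j$. With expectations over $f$ and the noise,
$$
A(x)^2:=\mathbb Ef(x)^2=\frac{\varepsilon^2}m\sum_ie_i(x)^2\le\frac{B^2}4,\qquad
\mathbb EW^2=\sigma^2|w|^2+\frac{\varepsilon^2}m|\Phi^\top w|^2\le7\sigma^2|w|^2 .
$$

Suppose first that $\sigma|w|\le A(x)/6$. Then $\mathbb E\hat f(x)^2\le\mathbb EW^2\le A(x)^2/4$. The triangle inequality gives $\mathbb E(\hat f(x)-f(x))^2\ge A(x)^2/4$.

Otherwise, given $f$, the variable $W$ is Gaussian with standard deviation exceeding $A(x)/6$. So $|W-f(x)|\ge A(x)/12$ with probability at least $1/2$. Since $|f(x)|\le B/2$, clipping leaves an error of at least $\min\{|W-f(x)|,B/2\}$. Thus $\mathbb E(\hat f(x)-f(x))^2\ge A(x)^2/288$.

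Integrate over $x$, using $\int A^2d\mu=\varepsilon^2$, and then over the design. ∎

### D.2 Proposition 2.4 in expectation

Let $T$ and $T_X$ be the population and empirical covariance operators on $\mathcal H$. Put $T_\lambda=T+\lambda$, and let $f_\lambda$ be the population KRR solution. Fix $\alpha$ with $\alpha_0<\alpha<\min\{1,s+1/\beta\}$. We use the following facts from Zhang et al. (2023, Appendices A, D and E):
$$
\|f_\lambda-f\|_{L^2}^2\le R^2\lambda^s,\qquad
\|T_\lambda^{-1/2}k(x,\cdot)\|_{\mathcal H}^2\le M_\alpha^2\lambda^{-\alpha},\qquad
\mathcal N(\lambda):=\operatorname{tr}(TT_\lambda^{-1})\le C\lambda^{-1/\beta}.
$$
They also show that, with probability at least $1-\eta$,
$$
\|T_\lambda^{-1/2}(T-T_X)T_\lambda^{-1/2}\|\le\tfrac43U+\sqrt{2U},\qquad
U=\frac{M_\alpha^2\lambda^{-\alpha}}n\log\frac{4\mathcal N(\lambda)(\|T\|+\lambda)}{\eta\|T\|}.
$$

Take $\eta=(\lambda/n)^2$. Then $U\to0$, so for large $n$ this norm is at most $1/2$ on the stated event. Put $\xi_j=(y_j-f_\lambda(x_j))T_\lambda^{-1/2}k(x_j,\cdot)$, with average $\bar\xi$. The identity
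$$
\hat f_\lambda-f_\lambda=(T_X+\lambda)^{-1}T_\lambda^{1/2}(\bar\xi-\mathbb E\bar\xi)
$$
gives $\|\hat f_\lambda-f_\lambda\|_{L^2}\le2\|\bar\xi-\mathbb E\bar\xi\|_{\mathcal H}$ on that event. Moreover,
$$
\mathbb E\|\bar\xi-\mathbb E\bar\xi\|_{\mathcal H}^2\le\frac{\sigma^2\mathcal N(\lambda)+M_\alpha^2R^2\lambda^{s-\alpha}}n\le Cn^{-r(s)}.
$$
On the complementary event, use $\lambda\|\hat f_\lambda\|_{\mathcal H}^2\le n^{-1}\sum_jy_j^2$. Since $\mathbb Ey^4\le C$, that event contributes at most $C\lambda^{-1}\sqrt\eta=C/n$. Adding the approximation error finishes the proof. ∎

## Appendix E. Auxiliary lemmas

The following results are classical.

**Lemma E.1 (Dudley, 1967).** Let $S\subset\mathbb R^m$ lie in the centered ball of radius $\Delta$, with covering numbers $N(\varepsilon)$. For a standard Gaussian vector $g$ and an absolute constant $C$,
$$
\mathbb E\sup_{v\in S}|\langle g,v\rangle|\le C\Delta+C\int_0^\Delta\sqrt{\log N(\varepsilon)}\,d\varepsilon .
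$$

**Lemma E.2 (Bernstein; Boucheron et al., 2013, Section 2.8).** Suppose that $\mathbb E|Z|^l\le\frac12l!\,VL^{l-2}$ for all integers $l\ge2$. The mean $\bar Z$ of $n$ independent copies satisfies
$$
\mathbb P(|\bar Z-\mathbb EZ|>t)\le2\exp\Big(-\frac{nt^2}{2(V+Lt)}\Big).
$$

**Lemma E.3 (Matrix Chernoff; Tropp, 2015, Theorem 5.1.1).** Independent positive semidefinite $m\times m$ matrices with $\|A_j\|\le L$ satisfy
$$
\mathbb E\Big\|\sum_jA_j\Big\|\le(e-1)\Big\|\sum_j\mathbb EA_j\Big\|+L\log m .
$$

**Lemma E.4 (Sidon; Katznelson, 2004, Chapter V.1).** If the Fourier coefficients of $g\in L^\infty[0,1]$ vanish outside $\{\pm3^j:j\ge1\}$, then their absolute sum is at most $C\|g\|_{L^\infty}$, with $C$ absolute.

**Lemma E.5 (Fano; Tsybakov, 2009, Chapter 2).** Let $f_1,\dots,f_M\in\mathcal F$, with $M\ge16$, have pairwise squared $L^2$ distances at least $\Delta$. Suppose that their sample laws satisfy $\mathrm{KL}(P_i,P_0)\le\frac14\log M$ for some law $P_0$. Then $\mathcal R_n(\mathcal F)\ge\Delta/8$.
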